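# Generalization of CP-Compressed Convolutional Networks via Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep network can generalize despite its size if a much smaller network reproduces its outputs on the training data. Li, Sun, Su, Suzuki and Huang (2020) made this precise for convolutional networks compressed by truncating CP decompositions of their kernels. The longest part of their proof is a covering argument that follows the rounding error of every CP factor through the network. We give a short proof of their main theorem that needs no covering. Instead we count the error patterns of the compressed networks, using an interpolation argument that requires only calculus and linear independence. The resulting bound has explicit constants and holds for all networks and all margins $\gamma\ge0$ at once. Its logarithmic factor involves no norms of weights or inputs. The only result from learning theory that we quote is the Vapnik–Chervonenkis inequality.

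## 1 Introduction

Convolutional neural networks (CNNs) often predict well with far more parameters than training examples. Arora et al. (2018) proposed to study this through compression: replace the trained network by a small one with nearly the same outputs, and count the parameters of the small one. Li et al. (2020) carried out this program with the following layer structure.

**Definition 1.1 (CP layer).** A *CP layer* with $R$ components, $s$ input channels, $o$ output channels and filters of size $k_x\times k_y$ is a convolutional layer with kernel
$$\mathcal M=\sum_{r=1}^R\lambda_r\,a_r\otimes b_r\otimes C_r,\qquad a_r\in\mathbb R^s,\quad b_r\in\mathbb R^o,\quad C_r\in\mathbb R^{k_x\times k_y},$$
normalized so that $\|a_r\|=\|b_r\|=\|C_r\|_F=1$ and $\lambda_1\ge\dots\ge\lambda_R\ge0$.

Every kernel can be written in this form, and it is compressed by discarding the last components. The main theorem of Li et al. (their Theorem 4.5) says how many components to keep. If $d$ parameters remain and there are $m$ training examples, the test error of the compressed network exceeds the empirical margin loss of the original by at most $\tilde O(\sqrt{d/m})$.

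Their proof makes two perturbation analyses. The first controls the effect of discarding components. The second, which is much longer, controls the effect of rounding the remaining factors, in order to build a cover.

The second analysis can be avoided. The theorem concerns the zero-one loss, so only the signs of finitely many quantities matter. Once the earlier activation patterns are fixed, these quantities are polynomials in the CP factors, and their signs can be counted by interpolation.

**Summary of Contributions**

1. **A shorter proof.** One telescoping sum handles compression, and one counting argument handles generalization. No parameter is rounded.
2. **An elementary count of sign patterns.** Such counts are usually taken from Warren's theorem, whose standard proofs use Bézout's theorem and a general-position argument. Lemma A.2 proves a sufficient bound from scratch in three short paragraphs.
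3. **An explicit, uniform statement.** The network, the margin and the numbers of retained components may all depend on the sample. The inputs and weights may be unbounded, and $\gamma=0$ is allowed.

## 2 Related Works

**Compression and covering.** The compression framework and the layer cushion are due to Arora et al. (2018). Suzuki et al. (2020) transfer compression bounds to the uncompressed network under norm constraints. Long and Sedghi (2020) obtain covers of CNN classes from a Lipschitz bound in the parameters. That route needs bounded inputs, bounded weights and a Lipschitz loss, so it does not reach $\gamma=0$. We borrow their device of replacing one layer at a time. The Fourier description of the norm of a convolutional layer is due to Sedghi et al. (2019).

**Comparison with Li et al. (2020).** The compression algorithm, the network properties and the theorem are theirs. Lemmas A.1 and B.1 below are condensed versions of their compression analysis. The change is in the generalization step. They expand the rounding error in Fourier coordinates, bound two families of cross terms, solve a recurrence over the layers, and choose a mesh that depends on the trained network. Passing from that cover to the zero-one loss is then a further step. Lemmas A.2 and B.2 replace all of this. We know of no other published proof of the theorem.

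**Comparison with VC-dimension bounds.** Partitioning the parameter space layer by layer is the method of Bartlett et al. (1998, 2019), and Lemma B.2 follows it. Khavari and Rabusseau (2021) count sign patterns for linear models with tensor-network weights. These works rely on the theorem of Warren (1968) or its variants (Anthony and Bartlett, 1999, Theorem 8.3). We need no such result.

**Counting patterns of polynomials.** Three known ideas lie behind Lemma A.2.

- Every bounded region cut out by polynomials contains a critical point of their product (see Catanese et al., 2006, Proposition 10).
- The critical equations can be perturbed by a vector. Solymosi and Tao (2012, Appendix A) take a generic vector and then apply Bézout's theorem.
- Patterns can be counted by attaching linearly independent polynomials to them. Rónyai et al. (2001) do this for *zero* patterns.

Our step is to use a whole grid of perturbations at once, which makes linear independence apply to *sign* patterns. We have not seen this argument elsewhere. Its bound is weaker than Warren's, but here the loss only affects a logarithm.

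## 3 Notations and Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|_F$ for the Frobenius norm.

**Networks.** We use the model analyzed by Li et al. Feature maps have size $H\times W$, convolutions are circular, and there is no pooling. A tilde denotes the unitary discrete Fourier transform on this grid, with filters padded by zeros, so that $\widetilde{C*Z}=\sqrt{HW}\,\tilde C\tilde Z$. An $n$-layer CNN $\mathbb M$ computes
$$X^{(1)}=X,\qquad X^{(k+1)}=\mathrm{ReLU}\big(\mathcal M^{(k)}X^{(k)}\big),\qquad \mathbb M(X)=X^{(n+1)},$$
where $\mathcal M^{(k)}X^{(k)}$ is the multichannel convolution. Superscripts $(k)$ refer to layer $k$. Every layer has at most $U:=HW\max_k o^{(k)}$ units.

**Margin loss.** The sample $S$ consists of $m$ independent draws $(X,y)$ from a distribution $D$. Labels index entries of the output, which we call scores. For $\gamma\ge0$, let
$$L_\gamma(\mathbb M)=\mathbb P_{(X,y)\sim D}\Big[\mathbb M(X)[y]\le\gamma+\max_{i\ne y}\mathbb M(X)[i]\Big],$$
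and let $\hat L_\gamma(\mathbb M)$ be the frequency of the same event in $S$.

**Fact 3.1** (Vapnik and Chervonenkis, 1971; Anthony and Bartlett, 1999, Theorem 4.3). *Let $\mathcal F$ be a class of $\{0,1\}$-valued functions that realizes at most $\Pi$ different vectors on any $2m$ points. For $m$ i.i.d. examples with empirical mean $\hat{\mathbb E}$, and any $\varepsilon>0$,*
$$\mathbb P\Big[\sup_{f\in\mathcal F}|\mathbb Ef-\hat{\mathbb E}f|>\varepsilon\Big]\le4\,\Pi\,e^{-m\varepsilon^2/8}.$$

The usual measurability condition holds for our classes, since the loss is jointly Borel in the parameters and the example.

## 4 CNNs with CP Layers: Compression and Generalization

### 4.1 Compressing a CNN

Write layer $k$ of $\mathbb M$ as a CP layer with $R^{(k)}$ components. Given *ranks* $\hat R^{(k)}\in[R^{(k)}]$, the compressed network $\hat{\mathbb M}$ keeps the first $\hat R^{(k)}$ components of layer $k$. Its number of parameters is
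$$d=\sum_{k=1}^n\hat R^{(k)}\big(s^{(k)}+o^{(k)}+k_x^{(k)}k_y^{(k)}+1\big).\tag{1}$$
Put $B=\max_{X\in S}\|\mathbb M(X)\|_F$. We assume $B>0$, since otherwise $\hat L_\gamma(\mathbb M)=1$ and there is nothing to prove.

### 4.2 Network Properties That Determine the Ranks

**Definition 4.1 (tensorization factor and tensor noise bound).** For $j\in[R^{(k)}]$, with maxima over all frequencies $(f,g)$,
$$t_j^{(k)}=\max_{f,g}\sum_{r\le j}\big|\lambda_r^{(k)}\tilde C_r^{(k)}(f,g)\big|,\qquad \xi_j^{(k)}=\max_{f,g}\sum_{r>j}\big|\lambda_r^{(k)}\tilde C_r^{(k)}(f,g)\big|.$$

**Definition 4.2 (layer cushion).** The cushion $\zeta^{(k)}$ is the largest number such that, for every input in $S$,
$$\sqrt{HW}\,\zeta^{(k)}\|\mathcal M^{(k)}\|_F\,\|X^{(k)}\|_F\le\|X^{(k+1)}\|_F.\tag{2}$$

The algorithm of Li et al. runs through $k=n,\dots,1$ and picks the smallest $\hat R^{(k)}$ for which
$$\xi^{(k)}_{\hat R^{(k)}}\prod_{i=k+1}^n t^{(i)}_{\hat R^{(i)}}\;\le\;\frac{\gamma}{2nB}\prod_{i=k}^n\zeta^{(i)}\|\mathcal M^{(i)}\|_F.\tag{3}$$
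Such a rank exists because $\xi^{(k)}_{R^{(k)}}=0$.

*Remark.* Formulas (2) and (3) are the ones used in the proof and the algorithm of Li et al. Their displayed versions contain misprints.

- Their displayed cushion has $\mathcal M^{(k+1)}$ in place of $X^{(k+1)}$, and it divides by $\sqrt{HW}$. The proof of their Lemma D.4 uses the normalization in (2).
- Their displayed rank rule puts the same subscript $j$ on every factor. Line 5 of their procedure FBRC uses $t^{(i)}_{\hat R^{(i)}}$, as in (3).

Section 5.1 shows that the theorem is false without these corrections. Their appendix also has variants of $t$ and $\xi$ with the maximum inside the sum. Those variants are at least as large as ours, so ranks chosen with them satisfy (3) too.

### 4.3 The Generalization Guarantee

**Theorem 4.3 (Main Theorem).** *Fix the depth and the layer shapes, and let $0<\delta<1$. With probability at least $1-\delta$ over $S$, the following holds for every CNN $\mathbb M$, every $\gamma\ge0$ and all ranks satisfying (3):*
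$$L_0(\hat{\mathbb M})\le\hat L_\gamma(\mathbb M)+\sqrt{\frac{8(n+1)\,d\,\ln(80\,ndmU)+8\ln(4/\delta)}{m}},\tag{4}$$
*where $d$ is given by (1).*

*Remark.* This is the bound $L_0(\hat{\mathbb M})\le\hat L_\gamma(\mathbb M)+\tilde O(\sqrt{d/m})$ of Li et al. Their $\tilde O$ also absorbs the depth: their proof ends with the complexity $\tilde O(nd)$ and then treats $n$ as logarithmic in $d$. Section 5.2 shows that the power of $n$ in (4) cannot be lowered.

**Proof sketch of Theorem 4.3.** Compress the layers one at a time. By (2) and (3), each step moves the output on a training input by at most $\gamma/2n$, so $\hat L_0(\hat{\mathbb M})\le\hat L_\gamma(\mathbb M)$ (Lemma B.1). For fixed ranks, the errors of a network on $m$ examples are determined by $n+1$ successive sign patterns of polynomials in its $d$ parameters. Each has at most $(20ndmU)^d$ possible values (Lemmas A.2 and B.2). Fact 3.1 and a union bound over the ranks finish the argument. The complete proof is in Appendices A and B.

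## 5 Examples

These examples explain the form of the statement. The proof does not use them.

### 5.1 The Corrections Are Necessary

Let $y$ be uniform on $\{1,2\}$. The input has 16 channels and is zero except for a $1$ in channel $y$ at a fixed pixel. The scores are the first two output channels at that pixel. Let $\mathcal J$ be the $1\times1$ layer that projects onto the first two channels, written with two components of weight $1$. Take $\gamma=1/2$. Both networks below have $B=1$ and $\hat L_\gamma(\mathbb M)=0$.

**The cushion.** Take the single layer $\mathcal J$ with $H=W=2$, so that $\xi_1^{(1)}=1/2$. If (2) divided by $\sqrt{HW}$, we would have $\zeta^{(1)}\|\mathcal J\|_F=2$. The right side of (3) would be $1/2$, allowing $\hat R^{(1)}=1$.

**The subscript.** Take $H=W=1$ and two layers equal to $\mathcal J$, the second written with 16 components of weight $1/8$. Then $\xi^{(1)}_1t^{(2)}_1=1/8$, which equals the right side of (3) for $k=1$. A common subscript would again allow $\hat R^{(1)}=1$.

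In both cases the compressed network outputs zero on one class, so $L_0(\hat{\mathbb M})\ge1/2$ for every $m$.

### 5.2 The Depth Factor Is Necessary

We adapt the bit extraction of Bartlett et al. (1998), using the tent map as in Telgarsky (2016). Let $H=W=1$, let $q$ be a positive multiple of 4, and consider the $q^2$ inputs $(2^{-j}e_i,1)\in\mathbb R^{q+1}$ with $i,j\in[q]$. For $z\in[0,1]$, put
$$T(z)=2z-4(z-\tfrac12)_+,\qquad \phi(z)=\big(z,\,(z-\tfrac12)_+,\,1\big).$$
Given $w\in(0,1)^q$, one layer computes $\phi(2^{-j}w_i)$. Each of $q$ further layers maps $\phi(z)$ to $\phi(T(z))$, and a last layer outputs $(z,1-z)$. Three components per layer suffice, so $n=q+2$ and $d=O(q)$.

The final value of $z$ is $T^q(2^{-j}w_i)=T^{q-j}(w_i)$. Since $T$ maps both $(0,\frac12)$ and $(\frac12,1)$ onto $(0,1)$, we can choose $w_i$ so that $w_i,T(w_i),\dots,T^{q-1}(w_i)$ lie in any prescribed halves. These networks therefore realize every labeling of the inputs.

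Let $D$ have a uniform input and an independent fair label, so that every network has $L_0\ge1/2$. Take $m=q^2/8$. The expected number of examples that repeat an earlier input is at most $m/16$. By Markov's inequality, with probability at least $3/4$ some network above has $\hat L_0(\mathbb M)\le1/4$, and then $L_0(\hat{\mathbb M})-\hat L_0(\mathbb M)\ge1/4$. But $n^c\sqrt{d/m}=O(q^{c-1/2})$. So no bound of this order holds with $c<1/2$, even with extra factors polylogarithmic in $n$, $d$ and $m$.

## 6 Conclusion and Discussion

The theorem of Li et al. splits into two independent statements. The spectra and cushions ensure that compression keeps the training error small. Generalization then follows because the kernels are polynomials of bounded degree in $d$ parameters. Lemma B.2 uses nothing else about the CP form, so for Tucker or tensor-train layers only the degree in that lemma would change. The compression step would need its own analysis.

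---

# Supplementary Material

Appendix A proves two general lemmas. Appendix B applies them to prove Theorem 4.3.

## A General Propositions

### A.1 Operator Norm of a CP Layer

**Lemma A.1.** *If $\mathcal K=\sum_{r\in I}\lambda_r\,a_r\otimes b_r\otimes C_r$ with unit vectors $a_r$ and $b_r$, then for every $X$,*
$$\|\mathcal KX\|_F\le\sqrt{HW}\,\Big(\max_{f,g}\sum_{r\in I}|\lambda_r\tilde C_r(f,g)|\Big)\|X\|_F.$$

*Proof.* At frequency $(f,g)$, the layer multiplies the channel vector $\tilde X(f,g)$ by the matrix $\sqrt{HW}\sum_{r\in I}\lambda_r\tilde C_r(f,g)\,b_ra_r^\top$. Each $b_ra_r^\top$ has operator norm $1$. The triangle inequality and Parseval's identity give the claim. ∎

### A.2 Sign Patterns by Interpolation

The *pattern* of real polynomials $p_1,\dots,p_q$ at a point $\theta$ is the set $\{i:p_i(\theta)>0\}$.

**Lemma A.2.** *Let $d,q,\Delta\ge1$ be integers. Any $q$ polynomials of degree at most $\Delta$ on $\mathbb R^d$ have at most $(5dq\Delta)^d$ patterns.*

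*Proof.* Suppose there are $N$ patterns, and choose a witness point for each. Take $\eta>0$ smaller than every positive value of any $p_i$ at any witness, and take $\rho$ larger than the norm of every witness. The polynomial
$$P(\theta)=(\rho^2-\|\theta\|^2)\prod_{i=1}^q\big(p_i(\theta)-\eta\big)$$
has degree at most $E:=q\Delta+2$ and is nonzero at the witnesses. Each factor has constant sign on each connected component of $\{P\ne0\}$. The witnesses therefore lie in distinct bounded components $\Omega_1,\dots,\Omega_N$.

For $\alpha\in[N]$ and $u\in[N]^d$, the function $|P(\theta)|e^{-\langle u,\theta\rangle}$ is positive on the open set $\Omega_\alpha$ and zero on its boundary. Its maximum over the closure is thus attained at a point $\theta_{\alpha,u}\in\Omega_\alpha$. The gradient of its logarithm vanishes there, so
$$\partial_lP(\theta_{\alpha,u})=u_l\,P(\theta_{\alpha,u})\quad\text{for all }l\in[d],\qquad P(\theta_{\alpha,u})\neq0.\tag{5}$$

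Now define
$$Q_{\alpha,u}(\theta)=\prod_{\beta\in[N]\setminus\{\alpha\}}\|\theta-\theta_{\beta,u}\|^2\;\cdot\;\prod_{l=1}^d\ \prod_{v\in[N]\setminus\{u_l\}}\big(\partial_lP(\theta)-vP(\theta)\big).$$
This polynomial is nonzero at $\theta_{\alpha,u}$, by (5) and the disjointness of the components. It vanishes at every other $\theta_{\beta,u'}$: if $u'=u$ the first product vanishes, and if $u'_l\ne u_l$ the factor with $v=u'_l$ vanishes. Hence the $N^{d+1}$ polynomials $Q_{\alpha,u}$ are linearly independent. Their degrees are less than $K:=N(dE+2)$, so they lie in the span of the $K^d$ monomials whose exponents are all less than $K$. Therefore $N^{d+1}\le N^d(dE+2)^d$, which gives
$$N\le(dq\Delta+2d+2)^d\le(5dq\Delta)^d.\qquad∎$$

## B Convolutional Neural Networks: Complete Proofs

### B.1 Training Error after Compression

**Lemma B.1.** *If the ranks satisfy (3), then $\hat L_0(\hat{\mathbb M})\le\hat L_\gamma(\mathbb M)$.*

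*Proof.* Let $\mathbb M_k$ use the original layers $1,\dots,k$ and the compressed layers $k+1,\dots,n$. Thus $\mathbb M_0=\hat{\mathbb M}$ and $\mathbb M_n=\mathbb M$. Fix $X\in S$. The networks $\mathbb M_k$ and $\mathbb M_{k-1}$ differ only in layer $k$, where both receive the input $X^{(k)}$.

Apply Lemma A.1 to the discarded components of layer $k$ and to the retained components of each later layer. Since ReLU is 1-Lipschitz,
$$\begin{aligned}
\|\mathbb M_k(X)-\mathbb M_{k-1}(X)\|_F
&\le (HW)^{(n-k+1)/2}\;\xi^{(k)}_{\hat R^{(k)}}\Big(\prod_{i=k+1}^n t^{(i)}_{\hat R^{(i)}}\Big)\|X^{(k)}\|_F\\
&\le\frac{\gamma}{2nB}\Big(\prod_{i=k}^n\sqrt{HW}\,\zeta^{(i)}\|\mathcal M^{(i)}\|_F\Big)\|X^{(k)}\|_F&&\text{by (3)}\\
&\le\frac{\gamma}{2nB}\,\|X^{(n+1)}\|_F\;\le\;\frac{\gamma}{2n}&&\text{by (2).}
\end{aligned}$$
Summing over $k$ shows that compression moves each score by at most $\gamma/2$. An example with margin greater than $\gamma$ under $\mathbb M$ therefore has positive margin under $\hat{\mathbb M}$. ∎

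### B.2 Counting Error Patterns

**Lemma B.2.** *Fix the ranks and any $m$ labeled examples. As the CP factors vary, the set of misclassified examples takes at most $(20\,ndmU)^{(n+1)d}$ values.*

*Proof.* Collect all $\lambda_r^{(k)},a_r^{(k)},b_r^{(k)},C_r^{(k)}$ in a vector $\theta\in\mathbb R^d$. We drop the normalization, which only enlarges the class. Every kernel entry is a polynomial of degree at most 4 in $\theta$.

Starting from the single cell $\mathbb R^d$, we refine a partition $n+1$ times. Suppose that, on each current cell, the inputs to layer $k$ on all $m$ examples are polynomials in $\theta$ of degree at most $4(k-1)$. This holds for $k=1$. On each cell, the at most $mU$ pre-activations of layer $k$ are then polynomials of degree at most $4k$. Split the cell according to their pattern. On each new cell, every ReLU output of layer $k$ is either identically zero or equal to its pre-activation, so the supposition holds for $k+1$.

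After layer $n$, split once more, according to the pattern of the at most $mU$ differences between the score of an example's true label and its other scores. An example is classified correctly exactly when all its differences are positive. So the set of errors is constant on each final cell.

Every split uses at most $mU$ polynomials of degree at most $4n$. By Lemma A.2, each of the $n+1$ rounds multiplies the number of cells by at most $(20\,ndmU)^d$. ∎

### B.3 Proof of Theorem 4.3

Fix a vector of positive integer ranks, and let $\varepsilon$ be the square root in (4). Apply Fact 3.1 to the zero-one losses of all networks with these ranks, using Lemma B.2 for $2m$ examples. The probability that some such network has $L_0>\hat L_0+\varepsilon$ is at most
$$4\,(40\,ndmU)^{(n+1)d}\,e^{-m\varepsilon^2/8}=\delta\,2^{-(n+1)d}\le\delta\prod_{k=1}^n2^{-\hat R^{(k)}}.$$
The right side sums to $\delta$ over all vectors of positive integer ranks. So, with probability at least $1-\delta$, every network with CP layers satisfies $L_0\le\hat L_0+\varepsilon$, with $\varepsilon$ computed from its own ranks. This event does not depend on $\mathbb M$ or $\gamma$. On it, Lemma B.1 gives
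$$L_0(\hat{\mathbb M})\le\hat L_0(\hat{\mathbb M})+\varepsilon\le\hat L_\gamma(\mathbb M)+\varepsilon.\qquad∎$$
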